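\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ca}{\mathcal C_\alpha}
\newcommand{\At}{\tilde A}
\title{\bf Critical credible levels for penalized credible regions with Dirichlet-Laplace priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The penalized credible region method selects the sparsest point of an ellipsoid built from the posterior mean and covariance. Its theory prescribes the radius of this ellipsoid directly. We ask what radius a given credible level produces under the Dirichlet-Laplace prior, in linear regression with unknown variance, $q$ signals and $p$ correlated predictors, where $p$ may far exceed the sample size $n$. The answer depends on $\theta=pa$, where $a$ is the Dirichlet parameter. For small $\theta$, the squared Mahalanobis distance has the asymptotic posterior law of $\chi^2_q+pU^{2/\theta}$, with $U$ uniform. For fixed $\theta$, it is $p$ times an explicit infinitely divisible variable. It follows that, for fixed signals and $p\ge n^{1+\epsilon}$, there is a critical credible level $(n/p)^{\theta/2}$. Below it the method selects the true model, and above it the method selects nothing. Frequentist coverage equals the credible level if and only if $\theta\log p\to0$. Finally, tuning $a$ by matching a prior on R-square keeps $\theta$ of order one, so that every fixed credible level returns the empty model.
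\end{abstract}

\section{Introduction}
Regression problems with many more predictors than observations are now routine. We work with the linear model
\begin{equation}\label{model}
Y=X\beta+\sigma\varepsilon,
\end{equation}
where $X$ is an $n\times p$ design matrix, $\beta$ is sparse, and $\varepsilon\sim N(0,I_n)$. Bayesian analyses of (\ref{model}) often use a continuous shrinkage prior, such as the normal-gamma (Griffin and Brown, 2010), the horseshoe (Carvalho et al., 2010), or the Dirichlet-Laplace (DL) prior (Bhattacharya et al., 2015). The resulting posterior has no exact zeros, so variables must be selected in a second step.

Bondell and Reich (2012) proposed to report the sparsest point of a credible ellipsoid. They used a conjugate normal prior, for which the radius at each credible level is explicit. Zhang and Bondell (2018) replaced it by the DL prior, reasoning that at a given level a more concentrated posterior should make selection easier. They proved selection consistency for $p=o(n/\log n)$ with a prescribed squared radius of order $p\log n$, and proposed to tune the prior through the distribution that it induces on $R^2$. Yu and Dang (2026) extended the theory to grouped variables and variational posteriors, again with $p=o(n)$ and a prescribed radius. They remark that ellipsoids fitted to a non-elliptical posterior may be too large. These papers do not determine the radius that belongs to a given level of the exact DL posterior.

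Nor does it follow from the known theory of sparse posteriors. That theory includes Bernstein-von Mises theorems for spike and slab priors (Castillo et al., 2015; Li and Lu, 2026), Euclidean credible balls for the horseshoe (van der Pas et al., 2017), and total variation approximations for very concentrated continuous priors (Song and Liang, 2023). The ellipsoid involves the inverse of the full $p\times p$ posterior covariance. Its small eigenvalues are produced by events of vanishing posterior probability, which a total variation approximation does not control.

In this paper, we find the posterior law of the Mahalanobis distance, and hence the radius. With $q$ signals and Dirichlet parameter $a=O(1/p)$, the squared radius at level $1-\alpha$ is
\[
c_\alpha=p^{o_P(1)}\max\{q,\ p\,(1-\alpha)^{2/(pa)}\}.
\]
Thus the level can determine the \emph{exponent} of the radius. We give limit laws, the critical level at which selection collapses, and the exact limiting coverage. We then show that tuning by $R^2$ always falls on the side of collapse when $p$ is large compared with the total signal.

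Section \ref{s:back} recalls the method and Section \ref{s:level} explains the mechanism. The main results are in Section \ref{s:theory}, and tuning is treated in Section \ref{s:tune}. Section \ref{s:disc} discusses the scope of the results. The Appendix contains the proofs.

\section{Background}\label{s:back}
The regression version of the DL prior (Zhang and Bondell, 2018) is
\begin{equation}\label{prior}
\beta_j\mid\sigma,\phi,\tau\sim\mathrm{DE}(\sigma\phi_j\tau),\qquad \phi\sim\mathrm{Dir}(a,\dots,a),\qquad \tau\sim\mathrm{Ga}(pa,1/2),
\end{equation}
together with $\sigma^2\sim\mathrm{IG}(a_1,b_1)$ for fixed $a_1,b_1>0$. Here $\mathrm{DE}(s)$ is the Laplace law with scale $s$, and $1/2$ is a rate. Let $\hat\beta$ and $\Sigma$ be the mean and covariance of $\beta$ under the posterior $\Pi(\cdot\mid Y)$, and put
\[
Q(\beta)=(\beta-\hat\beta)^T\Sigma^{-1}(\beta-\hat\beta),\qquad \Ca=\{\beta:Q(\beta)\le c_\alpha\}.
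\]
The selected model is the support of a solution $\tilde\beta$ to one of the problems
\begin{equation}\label{opt}
\min_{\beta\in\Ca}\|\beta\|_0,\qquad\qquad \min_{\beta\in\Ca}\sum_{j=1}^p\hat\beta_j^{-2}|\beta_j|.
\end{equation}
The first defines the method, and the second is the convex surrogate used in computation. Our statements about $\tilde\beta$ hold for every solution of either problem.

\section{Credible Levels under Dirichlet-Laplace Priors}\label{s:level}
We define $c_\alpha$ by the requirement that $\Ca$ have its stated level,
\[
\Pi(Q\le c_\alpha\mid Y)=1-\alpha,\qquad \alpha\in(0,1)\ \text{fixed}.
\]
For any prior, $E(Q\mid Y)=p$. For the conjugate normal prior, $Q/p$ is a rescaled $F$ variable and $c_\alpha/p\to1$. Shrinking the posterior also shrinks $\Sigma$, so it is not obvious that another prior can give a much smaller $c_\alpha$.

The following heuristic indicates what to expect. Write $\theta=pa$. Near zero, the prior density of a coefficient is about $a/(2|x|)$. A null coefficient therefore reaches size $n^{-1/2}$ with posterior probability of order $a$, and has posterior variance of order $a/n$. On the other hand, it is classical that a gamma variable with small shape $\theta$ behaves like $U^{1/\theta}$, where $U$ is uniform on $(0,1)$. The likelihood cuts off the null coefficients at about $n^{-1/2}$, so their total size in a posterior draw is about $n^{-1/2}U^{1/\theta}$, and one coordinate carries nearly all of it. This coordinate adds $U^{2/\theta}/a$ to $Q$, while the signals add a $\chi^2_q$ variable. A single spurious coefficient, far smaller than a standard error, can thus set the radius in every direction.

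\section{Asymptotic Theory}\label{s:theory}
Let $\beta^0$ be the true coefficient vector, with support $S$ of size $q\ge1$, and let $b=\min_{j\in S}|\beta^0_j|$. The quantities $p,q,a,X,\beta^0$ depend on $n$, and limits are taken as $n\to\infty$. We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item Model (\ref{model}) holds with $\beta^0$ and a fixed $\sigma_0>0$, and $\max_j|\beta_j^0|=O(1)$. The design is non-random, with columns of squared norm $n$.
\item For a fixed $\kappa>0$ and some $k_n\le p$ with $k_n/(q\log p)\to\infty$, we have $\|Xv\|^2\ge\kappa^2n\|v\|^2$ whenever $\|v\|_0\le k_n$.
\item $q^2(\log p)^6\,\big(q^2+\sum_{j\in S}|\beta_j^0|^{-2}\big)=o(n)$.
\item $\theta=pa=O(1)$, and $n$ and $1/a$ are bounded by a fixed power of $p$.
\item $\gamma\{q+(\log p)^{8+2\theta}\}\to0$, where $\gamma=\lambda_{\max}(X^TX)/(np)$.
\end{enumerate}
Assumption (A2) is a sparse eigenvalue condition, and does not require pairwise correlations to be small. For fixed signals, (A3) allows $\log p=o(n^{1/6})$. Assumption (A5) says that the leading principal component carries a small share of the variance. It is needed only in Theorem \ref{t:fixed} and Corollary \ref{c:tune}. For $p\ge n$, normalized Gaussian designs with autoregressive correlation have $k_n\asymp n/\log p$ and $\gamma=O(1/n)$ with probability tending to one.

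\subsection{Radius of the Credible Region}
\begin{theorem}\label{t:small}
Under assumptions (A1)--(A4), if $\theta\log\log p\to0$, then
\[
\sup_{c\ge0}\Big|\Pi(Q\le c\mid Y)-P\big(\chi^2_q+pU^{2/\theta}\le c\big)\Big|\to0
\]
in probability, where $U$ is uniform on $(0,1)$ and independent of $\chi_q^2$.
\end{theorem}

The approximating law does not involve the design or the sizes of the signals. If $\theta\log p\to0$, its second term vanishes in probability. The ellipsoid then has the radius that would be used if $S$ were known, although the mean of $Q$ is still $p$.

For $\theta$ of order one, many null coordinates contribute. Define
\[
g(z)=\int_0^\infty x\cosh(zx)e^{-x^2/2}\,dx=1+ze^{z^2/2}\int_0^ze^{-y^2/2}\,dy .
\]
Up to normalization, $g$ is the second derivative of the zeta function of McCullagh and Polson (2018) for the measure $dx/(2|x|)$. Let $(x_i)$ be a Poisson process on $(0,\infty)$ with intensity $\theta_0\,dx/x$, let $(Z_i)$ be an independent sequence of i.i.d.\ $N(0,1)$ variables, and put
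\[
W=\frac1{\theta_0}\sum_i\frac{x_i^2}{g(x_i+Z_i)}.
\]

\begin{theorem}\label{t:fixed}
Under assumptions (A1)--(A5), if $\theta\to\theta_0\in(0,\infty)$, then
\[
\sup_{w\ge0}\big|\Pi(Q/p\le w\mid Y)-P(W\le w)\big|\to0\qquad\text{and}\qquad c_\alpha/p\to w_\alpha
\]
in probability, where $w_\alpha\in(0,\infty)$ is the $1-\alpha$ quantile of $W$.
\end{theorem}

In this regime the DL prior changes only the constant in the relation $c_\alpha\sim p$ of the normal prior. On the logarithmic scale, a single formula covers all bounded $\theta$.

\begin{theorem}\label{t:all}
Under assumptions (A1)--(A4),
\[
\log c_\alpha=\log\max\{q,\ p(1-\alpha)^{2/\theta}\}+o_P(\log p).
\]
\end{theorem}

\subsection{Selection and Coverage at a Fixed Level}
\begin{theorem}\label{t:sel}
Assume (A1)--(A4), and that either $\theta\log\log p\to0$ or $\|X\beta^0\|^2\le p^{1-\epsilon}$ for a fixed $\epsilon>0$.
\begin{enumerate}[label=(\roman*)]
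\item If $1-\alpha<\liminf\,(nb^2/p)^{\theta/2}$, then $P(\tilde\beta\text{ has support }S)\to1$.
\item If $1-\alpha>\limsup\,(\|X\beta^0\|^2/p)^{\theta/2}$, then $P(\tilde\beta=0)\to1$.
\end{enumerate}
\end{theorem}

When $q$ and $1/b$ are bounded, both $nb^2$ and $\|X\beta^0\|^2$ are of order $n$, and the two bounds meet.

\begin{corollary}\label{c:crit}
Assume (A1)--(A4). Let $q$ and $1/b$ be bounded, $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, and $(n/p)^{\theta/2}\to\lambda$. With probability tending to one, the selected model is the true model if $1-\alpha<\lambda$, and is empty if $1-\alpha>\lambda$. In particular, selection is consistent at every fixed level if and only if $\theta\log p\to0$.
\end{corollary}

Coverage has a different critical level.

\begin{theorem}\label{t:cov}
Under assumptions (A1)--(A4), if $(\sqrt q/p)^{\theta/2}\to\lambda_0$, then
\[
P(\beta^0\in\Ca)\to\min\{1,(1-\alpha)/\lambda_0\},
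\]
where the limit is $1$ if $\lambda_0=0$. The coverage tends to $1-\alpha$ if and only if $\theta\log p\to0$.
\end{theorem}

For example, take fixed signals, $p=n^2$ and $a=1/(p\log p)$. Then $\lambda=e^{-1/4}\approx0.779$ and $\lambda_0=e^{-1/2}$. In the limit, the $75\%$ region selects the true model, the $80\%$ region selects nothing, and the $50\%$ region has coverage about $0.824$. By contrast, the sequence $a\asymp1/(pn^{u}\log n)$, $u>0$, in the consistency theorems of Zhang and Bondell (2018) satisfies $\theta\log p\to0$ for polynomially growing $p$. For that sequence, every fixed level gives both exact coverage and the true model, with no inflation of the region.

\section{Tuning Hyperparameters}\label{s:tune}
For practical use, Zhang and Bondell (2018) recommend a different $a$. They consider the prior law of
\[
R^2=\frac{\|X\beta\|^2/n}{\sigma^2+\|X\beta\|^2/n},
\]
and choose $a$ to bring it closest to a Beta law, for instance in Kolmogorov-Smirnov distance. The order of the resulting $a$ does not depend on the design or on the target.

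\begin{theorem}\label{t:tune}
Let $p\to\infty$, and let $X$ be any design with columns of squared norm $n$. Fix a Beta law. Let $a$ minimize, up to $o(1)$, the Kolmogorov-Smirnov distance between this law and the prior law of $R^2$, over any subset of $(0,1/2]$ that contains $1/p$. Then
$0<\liminf pa\le\limsup pa<\infty$.
\end{theorem}

\begin{corollary}\label{c:tune}
Let $a$ be tuned as in Theorem \ref{t:tune}, and assume (A1)--(A5). If $\|X\beta^0\|^2=o(p)$, then $P(\tilde\beta=0)\to1$ for every fixed $\alpha\in(0,1)$.
\end{corollary}

The condition $\|X\beta^0\|^2=o(p)$ holds whenever $n=o(p)$ and the true $R^2$ is bounded away from one. Even the $1\%$ credible ellipsoid then contains the origin. The cause is the elliptical summary, since the posterior itself locates every signal accurately (Lemma \ref{l:loc}).

\section{Discussion}\label{s:disc}
We have determined how the credible level and the radius are related under the DL prior. The prior can reduce the squared radius from order $p$ to order $q$. The range of $a$ that gives nominal coverage, $a=o\{1/(p\log p)\}$, lies a logarithmic factor below the value chosen by $R^2$ tuning. This does not conflict with the numerical results of Zhang and Bondell (2018), who rank variables along the solution path or stop it by BIC. It shows that, under their tuning, all nonempty models on the path belong to credible levels tending to zero.

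The results are asymptotic and concern the exact posterior moments. They rely on the signal condition (A3), whose exponents we have not optimized, and the coverage is not uniform over weak signals. When $\theta\to0$ so slowly that $\theta\log\log p\not\to0$, we obtain Theorems \ref{t:all}--\ref{t:cov} but no limit law. The case $\theta\to\infty$ is not treated.

\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet-Laplace priors for optimal shrinkage. \emph{J. Amer. Statist. Assoc.} 110, 1479--1490.
\item Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. \emph{J. Amer. Statist. Assoc.} 107, 1610--1624.
\item Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.
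\item Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\item Chen, L. H. Y. (1975). Poisson approximation for dependent trials. \emph{Ann. Probab.} 3, 534--545.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\item Griffin, J. E. and Brown, P. J. (2010). Inference with normal-gamma prior distributions in regression problems. \emph{Bayesian Anal.} 5, 171--188.
\item Li, H. and Lu, X. (2026). Bernstein-von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\item McCullagh, P. and Polson, N. G. (2018). Statistical sparsity. \emph{Biometrika} 105, 797--814.
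\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Sci. China Math.} 66, 409--442.
\item van der Pas, S., Szab\'o, B. and van der Vaart, A. (2017). Uncertainty quantification for the horseshoe. \emph{Bayesian Anal.} 12, 1221--1274.
\item Yu, W. and Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.
\item Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet-Laplace global-local shrinkage priors. \emph{Bayesian Anal.} 13, 823--844. arXiv:1602.01160.
\end{description}}

\section*{Appendix: Proofs}
Rescaling $Y$ only changes $b_1$, so we take $\sigma_0=1$. The letter $C$ denotes a positive constant that may change from line to line, and $n$ is large. The abbreviation w.h.p.\ means with sampling probability tending to one. For a measure $\nu$, we write $\nu(F)=\int F\,d\nu$ and $\nu(F;E)=\int_EF\,d\nu$. The lemmas assume (A1)--(A4). Put
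\[
A=X/\sqrt n,\quad N=S^c,\quad \omega=1/\sigma,\quad \eta=\beta/\sigma,\quad t=\sqrt n\,\eta,\quad t^0=\sqrt n\,\beta^0,\quad d=t-\omega t^0 ,
\]
so that $\sqrt n(\beta-\beta^0)=\sigma d$ and $d_N=t_N$. Let $\pi$ be the prior law of $t$, or of any subvector of $t$. Set
\[
\rho=(\log p)^2,\qquad r=\sqrt q\,\log p,\qquad \delta=\frac{r^3}{\sqrt n}+r\Big(\sum_{j\in S}|t_j^0|^{-2}\Big)^{1/2}.
\]
The assumptions give $\sqrt q\,\delta\to0$, $\rho\le\sqrt n$, $q^2\rho^3=o(nb^2)$ and $qa\log p\to0$.

Let the columns of $H$ be an orthonormal basis of the span of $A_S$, and put
\[
\zeta=H^T\varepsilon,\qquad \At=(I-HH^T)A_N,\qquad G=\At^T\At,\qquad z=\At^T\varepsilon .
\]
By (A2), $\|\At v\|\ge\kappa\|v\|$ if $\|v\|_0\le k_n-q$. In particular, $\kappa^2\le G_{jj}\le1$. We work on the event, which holds w.h.p., that
\[
\|A^T\varepsilon\|_\infty\vee\|z\|_\infty\le2\sqrt{\log p},\qquad\|\zeta\|\le r,\qquad\big|\|\varepsilon\|^2-n\big|\le r\sqrt n .
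\]
Define a probability measure on $\mathbb R^N$ by
\[
\nu(dt)\propto L(t)\,\pi(dt),\qquad L(t)=\exp\{z^Tt-\|\At t\|^2/2\}.
\]
In statements about $\nu$, the vector $t$ is indexed by $N$. Let $m$ and $V$ be the mean and covariance of $\nu$, and put $s_j=\nu(t_j^2)$ and $Q_\nu(t)=(t-m)^TV^{-1}(t-m)$. Finally, let $\pi_\rho$ be the prior on $\mathbb R^N$ conditioned on $\|t\|_\infty\le\rho$. It is a product measure.

\begin{lemma}\label{l:prior}
Under the prior, the $\eta_j$ are i.i.d.\ scale mixtures of centered normals, independent of $\sigma$. Write their density as $f(x)=a\ell(|x|)/(2|x|)$. For fixed $B\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $\ell\le1$, and $\ell\to1$ uniformly on $[p^{-B},Bn^{-1/2}]$. On $[n^{-1/2},B]$, we have $\ell\ge1/C$ and $|x(\log f)'(x)|\le C$.
\item $P(|\eta_1|\le x)\le x^ae^{Ca}$ for $x>0$, and $P(|\eta_1|\le x)\ge x^ae^{-Ca}$ for $p^{-B}\le x\le1$.
\item $P(\|\eta\|_1\le x)\ge x^\theta/C$ for $0<x\le1$, and $E\|\eta\|_1^8\le C$.
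\end{enumerate}
\end{lemma}
\begin{proof}
As in Bhattacharya et al.\ (2015), the $\xi_j=\phi_j\tau$ are i.i.d.\ $\mathrm{Ga}(a,1/2)$, and a Laplace law is a normal scale mixture. We have $|\eta_j|=\xi_jE_j$ with independent standard exponentials $E_j$. Hence, with $w=x/(2E_1)$,
\[
\ell(x)=\frac{E(w^ae^{-w})}{\Gamma(1+a)},\qquad x\ell'(x)=\frac{E\{(a-w)w^ae^{-w}\}}{\Gamma(1+a)}.
\]
Since $w^ae^{-w}\le\int_w^\infty v^ae^{-v}dv\le\Gamma(1+a)$, we have $\ell\le1$. The limit in (a) follows by bounded convergence, as $a\log p\to0$. Restricting to $E_1\in[1,2]$ gives the lower bound on $\ell$, and $x\ell'(x)$ is bounded. This proves (a).

For (b), $P(\xi_1\le y)\le(y/2)^a/\Gamma(1+a)$ gives $P(|\eta_1|\le x)\le x^a\Gamma(1-a)/\Gamma(1+a)$. Also $P(|\eta_1|>x)\le a\log(1/x)+2a$ for $x\le1$, by $\ell\le1$ and $E|\eta_1|=2a$. The lower bound follows because $a(\log p)^2\to0$.

For (c), write $\|\eta\|_1=\tau\sum_j\phi_jE_j$. The sum is independent of $\tau$, and has mean $1$ and eighth moment at most $8!$. Moreover $P(\tau\le x/2)\ge x^\theta/C$ and $E\tau^8\le C$.
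\end{proof}

Let $\mathcal K_k$ be the set of vectors in which at most $k$ coordinates $j\in N$ exceed $1/p$ in absolute value. The next lemma uses the prior mass argument of Ghosal et al.\ (2000).

\begin{lemma}\label{l:loc}
For each fixed $M$ there are constants $K$ and $K'\ge2$ such that the sets
\begin{align*}
\mathcal G&=\{d\in\mathcal K_{Kq\log p},\ \|Ad\|\le2K'r,\ |\omega-1|\le K'r/\sqrt n\},\\
\mathcal N&=\{t\in\mathcal K_{K\log p},\ \|\At t\|\le K'\log p\}
\end{align*}
satisfy, w.h.p.,
\[
\Pi(1+\|\sigma d\|^2;\mathcal G^c\mid Y)\le p^{-M},\qquad \nu(1+\|t\|_1^4;\mathcal N^c)\le p^{-M}.
\]
On $\mathcal G$, $\|d_S\|\le Cr$ and $|\varepsilon^TAd|\le Cr^2$. On $\mathcal N$, $\|t\|_1\le\rho$ and $|z^Tt|\le C\rho$.
\end{lemma}
\begin{proof}
A vector $d\in\mathcal K_k$ is the sum of a $(k+q)$-sparse vector and a vector on $N$ with $\ell_1$ norm at most $1$. For $k+q\le k_n$, (A2) therefore gives
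\begin{equation}\label{cone}
\|d_S\|\le C(\|Ad\|+1),\qquad\|d\|_1\le C\sqrt{k+q}\,(\|Ad\|+1).
\end{equation}
Likewise $\|t\|_1\le C\sqrt k(\|\At t\|+1)$ for $t\in\mathbb R^N$ in $\mathcal K_k$. These inequalities give the stated bounds on $\mathcal G$ and $\mathcal N$. By Lemma \ref{l:prior}(b), the number of $j\in N$ with $|t_j|>1/p$ is a priori binomial with mean $O(\log p)$. Thus $\pi(\mathcal K_k^c)\le2^{-k}$ for $k\ge C\log p$.

The likelihood ratio against the truth is $\Lambda=\omega^n\exp\{(\|\varepsilon\|^2-\|\omega\varepsilon-Ad\|^2)/2\}$. It exceeds $1/C$ on $\{|\omega-1|\le1/n,\ \|d\|_1\le1/n\}$. By Lemma \ref{l:prior} and the monotonicity of $f$, this set has prior probability at least $C^{-1}n^{-1-3\theta/2}\{a/(Cn^{3/2}q)\}^q$. So $\int\Lambda\,d\Pi\ge p^{-Cq}$. Since $E\Lambda=1$ at each parameter value, Markov's inequality gives, for any non-random $F\ge0$,
\begin{equation}\label{markov}
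\Pi(F\mid Y)\le p^{Cq}\,\Pi(F)\quad\text{w.h.p.}
\end{equation}
Taking $K$ large makes the posterior probability of $\mathcal K_{Kq\log p}^c$ at most $p^{-M'q}$, for any prescribed $M'$.

On $\mathcal K_{Kq\log p}$, (\ref{cone}) gives $\omega|\varepsilon^TAd|\le\|Ad\|^2/4+C\omega^2r^2+1$. Put $x=|\omega^2-1|\ge|\omega-1|$. Using $\omega^2-1-\log\omega^2\ge(x^2\wedge x)/4$ and $r=o(\sqrt n)$, we get
\[
\log\Lambda\le-\frac n8(x^2\wedge x)+xr\sqrt n+Cr^2-\frac{\|Ad\|^2}4\le-\frac n{16}(x^2\wedge x)+Cr^2-\frac{\|Ad\|^2}4 .
\]
For large $K'$, this is at most $-r^2=-q(\log p)^2$ outside $\mathcal G$. Hence $\Pi(\mathcal G^c\mid Y)\le2p^{-M'q}$.

The posterior eighth moment of $\|t\|_1$ is at most $p^{Cq}$, by (\ref{markov}) and Lemma \ref{l:prior}(c). So is that of $\sigma$, since $\sigma^8\Lambda\le\omega^{-8}(e\omega)^n\le e^8$ when $\omega\le1/e$. These constants do not depend on $K$. As $\sigma d=\sigma t-t^0$, H\"older's inequality proves the first claim.

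For $\nu$, the symmetry of $\pi$ and Lemma \ref{l:prior}(c) give
\begin{equation}\label{evid}
\textstyle\int L\,d\pi\ge e^{-1/2}\pi(\|t\|_1\le1)\ge n^{-\theta/2}/C .
\end{equation}
Also $EL(t)=1$, so $\nu(F)\le p^C\pi(F)$ w.h.p. Apply this to the indicator of $\mathcal K_{K\log p}^c$ and to $\|t\|_1^8$. On $\mathcal K_{K\log p}\setminus\mathcal N$, for large $K'$,
\[
\log L\le C(\log p)(\|\At t\|+1)-\|\At t\|^2/2\le-\rho.
\]
The Cauchy-Schwarz inequality now proves the second claim.
\end{proof}

\begin{lemma}\label{l:null}
\begin{enumerate}[label=(\alph*)]
\item W.h.p., $Q_\nu(0)\le C\rho$, and for all $j\in N$,
\[
(V^{-1})_{jj}\le C/a,\qquad s_j\{1+(V^{-1})_{jj}\}^{1/2}\le C\rho^2 .
\]
\item For non-random $F\ge0$, $\nu(F;\|t\|_\infty\le\rho)=O_P\{\rho^\theta\pi_\rho(F)\}$.
\item There is a set $J\subset N$, depending on the data, with $|N\setminus J|=O_P(p/\rho^2)$, such that $Q_\nu(t)\le c$ implies $\max_{j\in J}|t_j|\le(1+\sqrt c)\sqrt a\,\rho^{2+\theta/2}$.
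\item If $\theta\log p\to\infty$, then $\nu(Q_\nu\le p^{1-\epsilon})\to0$ in probability for each $\epsilon\in(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $\nu$, the law of $t_j$ given the other coordinates $t_{-j}$ is proportional to
\begin{equation}\label{cond}
\exp(h_jx-G_{jj}x^2/2)\,\pi(dx),\qquad h_j=z_j-\Delta_j,\quad\Delta_j=\textstyle\sum_{k\ne j}G_{jk}t_k .
\end{equation}

(a) Adjoin the latent prior variances $D_j$ of the $t_j$, and put $v_j=D_j/(1+G_{jj}D_j)\le\kappa^{-2}$. Given $t_{-j}$ and $D_j$, we have $t_j\sim N(h_jv_j,v_j)$. Now $1/(V^{-1})_{jj}$ is the residual variance in the linear regression of $t_j$ on $t_{-j}$. Hence
\[
1/(V^{-1})_{jj}\ge\nu(v_j).
\]
The law of $D_j$ given $t_{-j}$ depends on $h_j$ through the factor $\exp(h_j^2v_j/2)$, so $E(v_j\mid t_{-j})$ is smallest at $h_j=0$. There it equals the second moment of (\ref{cond}), which is at least $\int x^2e^{-x^2/2}\pi(dx)\ge a/C$. This bounds $(V^{-1})_{jj}$.

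Next, $|h_j|\le2\sqrt{\log p}+\|t\|_1$, so Lemma \ref{l:loc} gives
\[
s_j=\nu\{v_j(1+h_j^2v_j)\}\le C\,\nu(v_j)^{1/2}\,\nu(1+h_j^4)^{1/2}\le C\rho^2\nu(v_j)^{1/2},
\]
which proves the second displayed bound. Given $D=\mathrm{diag}(D_j)$, we have $t\sim N(Bz,B)$ with $B=(G+D^{-1})^{-1}$. Thus $m=\nu(B)z$ and $V\succeq\nu(B)$, and so $Q_\nu(0)\le z^Tm\le C\rho$.

(b) Lemma \ref{l:prior}(b) and $qa\log p\to0$ give $\pi(\|t\|_\infty\le\rho)\le C\rho^\theta n^{-\theta/2}$. Combine this with (\ref{evid}) and $E\int FL\,d\pi_\rho=\pi_\rho(F)$.

(c) Since $\pi_\rho(t_j^2)\le a\rho^2$, part (b) and Lemma \ref{l:loc} give $\sum_js_j=O_P(\theta\rho^{2+\theta})$. Take $J=\{j:s_j\le a\rho^{4+\theta}\}$, and use $Q_\nu(t)^{1/2}\ge|t_j-m_j|/V_{jj}^{1/2}\ge|t_j|/s_j^{1/2}-1$.

(d) By monotone likelihood ratio, $|t_j|$ under (\ref{cond}) is stochastically smallest when $h_j=0$ and $G_{jj}=1$. For $x=p^{-\epsilon/3}$, Lemma \ref{l:prior}(a) then gives
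\[
\nu(|t_j|>x\mid t_{-j})\ge\int_{x<|y|\le1}e^{-y^2/2}\pi(dy)\ge\tfrac12a\log(1/x).
\]
Successive conditioning yields $\nu(\max_{j\in J}|t_j|\le x)\le x^{a|J|/2}$, which tends to zero in probability. For $c=p^{1-\epsilon}$, the bound in (c) is at most $x$.
\end{proof}

The map $d\mapsto(H^TAd,d_N)$ is invertible. Let $\mu$ be the law of $d$ under which $H^TAd\sim N(\zeta,I_q)$ and $d_N\sim\nu$ are independent. Let $\bar d$ and $\Omega$ be its mean and covariance. Its squared Mahalanobis distance is
\[
Q^*(d)=(d-\bar d)^T\Omega^{-1}(d-\bar d)=\|H^TAd-\zeta\|^2+Q_\nu(d_N).
\]

\begin{lemma}\label{l:red}
W.h.p., $(1-C\delta)\Omega\preceq n\Sigma\preceq(1+C\delta)\Omega$ and $Q^*\{\sqrt n(\hat\beta-\beta^0)\}\le C\delta^2$. Hence, uniformly in $\beta\in\mathbb R^p$,
\begin{equation}\label{point}
Q(\beta)^{1/2}=\{1+O(\delta)\}\,Q^*\{\sqrt n(\beta-\beta^0)\}^{1/2}+O(\delta).
\end{equation}
Moreover, given $Y$, a posterior draw of $Q$ can be coupled with $T^*=\chi^2_q+Q_\nu(t)$, where $t\sim\nu$ is independent of $\chi_q^2$, so that with conditional probability $1-O(\delta)$,
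\begin{equation}\label{couple}
|Q-T^*|\le C\delta(1+T^*).
\end{equation}
\end{lemma}
\begin{proof}
The density of $\mu$ is proportional to $\exp(\varepsilon^TAd-\|Ad\|^2/2)\,\pi(d_N)$. Extend $\mu$ by an independent $\omega$, supported on $|\omega-1|\le K'r/\sqrt n$, with density proportional to $\omega^ne^{-\omega^2\|\varepsilon\|^2/2}$ times its prior density. We have
\[
\|Ad\|^2=\|H^TAd\|^2+\|\At d_N\|^2,\qquad\|d\|\le C(\|H^TAd\|+\|d_N\|_1),
\]
and $\mu(\|H^TAd-\zeta\|>r)\le e^{-r^2/C}$. By Lemma \ref{l:loc}, applied with a larger exponent, the integral of $1+\|\sigma d\|^2$ over $\mathcal G^c$ is at most $p^{-M}$ under both $\mu$ and the posterior.

On $\mathcal G$, the density of the posterior with respect to $\mu$ is proportional to
\[
\exp\{(\omega-1)\varepsilon^TAd\}\prod_{j\in S}\frac{f\{\beta_j^0(\omega+d_j/t_j^0)\}}{f(\beta_j^0)}.
\]
By Lemmas \ref{l:prior}(a) and \ref{l:loc}, the logarithm of this expression is bounded in absolute value by $C(r^3/\sqrt n+qr/\sqrt n+\sum_{j\in S}|d_j/t_j^0|)\le C\delta$. So the normalized density is $1+O(\delta)$ uniformly on $\mathcal G$.

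Let $y^T\Omega y=1$ and
\[
F=y^T(\sigma d-\bar d)=\sigma y^T(d-\bar d)+(\sigma-1)y^T\bar d .
\]
By Lemma \ref{l:null}(a), $|y^T\bar d|^2\le Q^*(0)\le Cr^2$. Hence $\mu(F)=O(\delta)$ and $\mu(F^2)=1+O(\delta)$. The same lemma gives $\|y\|^2\le\mathrm{tr}\,\Omega^{-1}\le p+Cp/a$, and $\|\bar d\|\le C(r+\rho)$. For large $M$, the set $\mathcal G^c$ therefore contributes $O(\delta)$ to these moments under either measure. Thus $E(F\mid Y)=O(\delta)$ and $E(F^2\mid Y)=1+O(\delta)$, uniformly in $y$. This proves the first assertions, and (\ref{point}) follows by the triangle inequality.

On $\mathcal G$, the identity $\sigma d-\bar d=\sigma(d-\bar d)+(\sigma-1)\bar d$ gives $Q^*(\sigma d)^{1/2}=\{1+O(\delta)\}Q^*(d)^{1/2}+O(\delta)$. The two measures are within $O(\delta)$ in total variation, which gives (\ref{couple}).
\end{proof}

Since $\|X\beta^0\|^2\ge\kappa^2nb^2$ and $r^2=o(nb^2)$, (\ref{point}) and Lemma \ref{l:null}(a) imply
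\begin{equation}\label{zero}
Q(0)=\{1+o_P(1)\}\|X\beta^0\|^2,\qquad Q(\beta^0)=\|\zeta\|^2+O_P\{Q_\nu(0)\}+o_P(\sqrt q).
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{t:small}}
\begin{proof}
Here $\theta\to0$ and $\rho^\theta\to1$. Fix $B$ and let $p^{-B}\le x\le1$. Under $\pi$ conditioned on $\|t\|_\infty\le x$, the mean of $\|t\|_1$ is at most $2\theta x$. By Markov's inequality and Lemma \ref{l:prior}(b), uniformly in such $x$,
\begin{equation}\label{ball}
\pi_\rho(\|t\|_1\le x)\ge(1-2\theta)(x/\rho)^\theta e^{-C\theta}=\{1-o(1)\}x^\theta .
\end{equation}
In particular, $\pi_\rho(\|t\|_1\le1/\rho)\to1$. On this set, $L\to1$ uniformly. The integral of $L$ over its complement has expectation $o(1)$. With Lemma \ref{l:loc}, this shows that
\begin{equation}\label{tv}
\|\nu-\pi_\rho\|_{TV}\to0\quad\text{in probability}.
\end{equation}
The measure $e^{-z^Tt}\nu(dt)$ is symmetric, so $\nu(y^Tt)=\nu\{y^Tt\,\tanh(z^Tt)\}$ for every $y$. Take $y=V^{-1}m$. The Cauchy-Schwarz inequality gives
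\begin{equation}\label{center}
\frac{Q_\nu(0)}{1+Q_\nu(0)}\le\nu\{\tanh^2(z^Tt)\}=o_P(1).
\end{equation}

Fix $c_0>0$ and let $c_0\le c\le p$. By Lemma \ref{l:null}(a) and the triangle inequality,
\[
Q_\nu(t)^{1/2}\le C\|t\|_1/\sqrt a+Q_\nu(0)^{1/2}.
\]
Apply (\ref{ball})--(\ref{center}) with $x$ a small constant multiple of $\sqrt{ac}$. Since $\theta^\theta\to1$, we obtain $\nu(Q_\nu\le c)\ge(c/p)^{\theta/2}-o_P(1)$. Conversely, Lemma \ref{l:null}(c), (\ref{tv}) and Lemma \ref{l:prior}(b) give
\[
\nu(Q_\nu\le c)\le e^{C\theta}\{(1+\sqrt c)\sqrt a\,\rho^{1+\theta/2}\}^{a|J|}+o_P(1)=(c/p)^{\theta/2}+o_P(1),
\]
because $(\theta-a|J|)\log p=o_P(1)$. Both errors are uniform in $c$. Using monotonicity for $c>p$, we conclude that
\[
\sup_{c\ge c_0}\big|\nu(Q_\nu\le c)-P(pU^{2/\theta}\le c)\big|=o_P(1).
\]
Uniformly in $q\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{anti}
\sup_cP(|\chi_q^2-c|\le\epsilon\sqrt q)\le C\sqrt\epsilon .
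\end{equation}
Convolve with $\chi_q^2$ and let $c_0\downarrow0$. It follows that $T^*$ and $T=\chi_q^2+pU^{2/\theta}$ are at Kolmogorov distance $o_P(1)$.

By (\ref{couple}), it remains to show that $\sup_cP\{|T-c|\le C\delta(1+c)\}\to0$. Fix $M\ge1$. For $c\le Mq$, this follows from (\ref{anti}) and $\sqrt q\,\delta\to0$. For $c>Mq$, we have $P(\chi^2_q>c/2)\le2/M$. Given a value of $\chi_q^2$ below $c/2$, the event confines $pU^{2/\theta}$ to an interval whose endpoints have ratio $1+O(\delta)$, and this has probability $O(\delta)$. Let $M\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:fixed}}
\begin{proof}
We prove a stochastic lower bound for $Q_\nu/p$, and then use the mean of $Q_\nu$ to show that it is sharp. Let $\varphi$ be the standard normal density.

\emph{Step 1: typical coordinates.} We have $\|G\|_F^2\le p^2\gamma$ and $\sum_j(1-G_{jj})=\|H^TA_N\|_F^2\le qp\gamma$. By (A5), choose $\epsilon_n\to0$ with $\gamma(q+\rho^{4+\theta})=o(\epsilon_n^2)$. Let $\mathcal E_j=\{|\Delta_j|>\epsilon_n\}$, an event determined by $t_{-j}$. Under $\pi_\rho$, the coordinates are independent and centered, with variance at most $a\rho^2$. By Chebyshev's inequality,
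\[
\sum_j\pi_\rho(a+t_j^2;\mathcal E_j)\le2a^2\rho^4\|G\|_F^2/\epsilon_n^2=o(\rho^{-\theta}).
\]
Lemmas \ref{l:loc} and \ref{l:null}(b) give $\sum_j\nu(a+t_j^2;\mathcal E_j)=o_P(1)$. Fix $M>1$. Discarding $o_P(p)$ indices from $\{j:|z_j|\le M\}$, we obtain a set $I$ on which, uniformly,
\[
G_{jj}=1-o(1),\qquad\nu(\mathcal E_j)=o(1),\qquad\nu(t_j^2;\mathcal E_j)=o(a).
\]
Let $j\in I$ and work outside $\mathcal E_j$. The integral of (\ref{cond}) is $1+o(1)$, since the exponential factor is bounded and the prior law of $t_j$ tends to the point mass at zero. By Lemma \ref{l:prior}(a),
\[
E(t_j^2\mid t_{-j})\le a\{g(z_j)+o(1)\},\qquad E(|t_j|\mid t_{-j})\le Ca,
\]
and the conditional density of $t_j$ on $1/M\le|x|\le M$ is $\{1+o(1)\}\,ae^{z_jx-x^2/2}/(2|x|)$. Consequently, uniformly over distinct $j,k\in I$,
\begin{equation}\label{mom}
s_j\le a\{g(z_j)+o(1)\},\qquad\nu(|t_jt_k|)\le Ca\,s_k^{1/2}+\{\nu(t_j^2;\mathcal E_j)s_k\}^{1/2}=o(a).
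\end{equation}

\emph{Step 2: a lower bound.} Put
\[
\psi(z,x)=\frac{x^2\,1\{1/M\le|x|\le M\}}{\theta_0\,g(z)},\qquad\psi_j=\psi(z_j,t_j),\qquad\Psi=\sum_{j\in I}\psi_j .
\]
For a given $t$, let $y_j=t_j/\{ag(z_j)\}$ if $j\in I$ and $\psi_j>0$, and let $y_j=0$ otherwise. Then $y^Tt=\theta_0\Psi/a$ and $\|y\|_1\le M\theta_0\Psi/a$. Use $t^TV^{-1}t\ge2y^Tt-y^TVy$, and bound $V$ by the matrix of second moments. By (\ref{mom}) and $g\ge1$,
\begin{equation}\label{low}
t^TV^{-1}t/p\ge\Psi-o(1)(\Psi+\Psi^2).
\end{equation}

\emph{Step 3: the law of $\Psi$.} We condition on one coordinate at a time, as in the Poisson approximation of Chen (1975). Let $\Phi(s)=\nu(e^{-s\Psi})$ for $s\ge0$. Then
\[
-\Phi'(s)=\sum_{j\in I}\nu\big\{e^{-s(\Psi-\psi_j)}E(\psi_je^{-s\psi_j}\mid t_{-j})\big\}.
\]
The event $\mathcal E_j$ contributes $o(a)$ to the $j$th term. Outside $\mathcal E_j$, the inner expectation is $a\{u_s(z_j)+o(1)\}$, where
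\[
u_s(z)=\int\psi(z,x)e^{-s\psi(z,x)}e^{zx-x^2/2}\frac{dx}{2|x|}.
\]
Also $\nu(e^{-s(\Psi-\psi_j)};\mathcal E_j^c)=\Phi(s)+o(1)$, since $\nu(\psi_j>0)\le M^2s_j=o(1)$. Hence
\[
-\Phi'(s)=\Phi(s)\,a\sum_{j\in I}u_s(z_j)+o(1).
\]
Gebelein's (1941) inequality states that, for a bivariate normal pair, the absolute correlation of any square-integrable functions of the two components is at most that of the components. Here it is at most $|G_{jk}|/\kappa^2$, and $p^{-2}\sum_{j,k}|G_{jk}|\le\sqrt\gamma\to0$. Therefore $a\sum_{j\in I}u_s(z_j)\to\theta_0\int_{-M}^Mu_s\varphi$ in probability. The convergence is uniform for bounded $s$, because $u_s$ is uniformly Lipschitz in $s$. Solving the differential equation with $\Phi(0)=1$ gives
\[
\Phi(s)\to\exp\Big\{-\theta_0\int_{-M}^M\!\int\big(1-e^{-s\psi(z,x)}\big)\varphi(z-x)\frac{dx}{2|x|}\,dz\Big\}.
\]
This is the Laplace transform of $W_M$, the part of the sum defining $W$ in which $1/M\le x_i\le M$ and $|x_i+Z_i|\le M$. Clearly $W_M\uparrow W$.

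\emph{Step 4: sharpness.} By Campbell's formula and the definition of $g$,
\[
EW=\iint\frac{x^2}{g(z)}\varphi(z)e^{zx-x^2/2}\frac{dx}{2|x|}\,dz=1 .
\]
From any subsequence, extract one along which the preceding limits hold almost surely for all integers $M$. The laws of $Q_\nu/p$ have mean at most one, so they are tight. By (\ref{low}) and $Q_\nu(0)=o(p)$, every limit point stochastically dominates each $W_M$, and hence $W$. Its mean is at most $1=EW$, so it is the law of $W$. By (\ref{couple}) and $q=o(p)$, the posterior law of $Q/p$ has the same limit.

A driftless infinitely divisible law on $[0,\infty)$ with infinite L\'evy measure has no atoms and has support $[0,\infty)$ (Sato, 1999, Theorems 27.4 and 24.10). This applies to $W$, and gives uniform convergence and convergence of quantiles.
\end{proof}

In the next three proofs we may pass to subsequences. So we assume that either $\theta\log\log p\to0$, in which case Theorem \ref{t:small} applies, or $\theta\log p\to\infty$.

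\medskip\noindent\textbf{Proof of Theorem \ref{t:all}}
\begin{proof}
If $\theta\log p\to\infty$, the claim is that $c_\alpha=p^{1+o_P(1)}$. Markov's inequality gives $c_\alpha\le p/\alpha$. Lemma \ref{l:null}(d) and (\ref{couple}) give the lower bound.

In the other case, for each small $\epsilon>0$, $c_\alpha$ lies w.h.p.\ between the $1-\alpha\pm\epsilon$ quantiles of $T=\chi_q^2+pU^{2/\theta}$. We have $\log T/\log p=F_n(U)+o_P(1)$, where
\[
F_n(u)=\max\Big\{\frac{\log q}{\log p},\ 1+\frac{2\log u}{\theta\log p}\Big\}.
\]
This function is nondecreasing. Its slope is nonzero only where $\theta\log p\ge2\log(1/u)$, and is then at most $1/\{u\log(1/u)\}$. So $\log c_\alpha/\log p=F_n(1-\alpha)+o_P(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:sel} and Corollary \ref{c:crit}}
\begin{proof}
(ii) If $0\in\Ca$, it is the unique solution of both problems in (\ref{opt}). By (\ref{zero}), it suffices that $c_\alpha\ge2\|X\beta^0\|^2$ w.h.p. If $\theta\log\log p\to0$, this follows from Theorem \ref{t:small} and $P(T\le c)\le(c/p)^{\theta/2}$. Otherwise $\theta\log p\to\infty$ and $\|X\beta^0\|^2\le p^{1-\epsilon}$, and it follows from Theorem \ref{t:all}.

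(i) If $\|X\beta^0\|^2\le p^{1-\epsilon}$, then $nb^2\le Cp^{1-\epsilon}$, and the hypothesis forces $\theta\log p=O(1)$. So Theorem \ref{t:small} applies in either case. Let $c^*=nb^2/\rho^3$. As $c^*/q\to\infty$ and $\rho^\theta\to1$, we have $\liminf P(T\le c^*)>1-\alpha$. Thus $1/C\le c_\alpha\le c^*$ w.h.p.

Let $\beta^*$ be the least squares estimator on $S$, extended by zeros. By (\ref{point}) and (\ref{center}), $Q(\beta^*)=o_P(1)$, so $Q(\beta^*)\le c_\alpha/4$ w.h.p. Also $\|\beta^*-\beta^0\|\le r/(\kappa\sqrt n)=o(b)$. From $d_S=(H^TA_S)^{-1}(H^TAd-H^TA_Nd_N)$ we get
\[
\Omega_{jj}\le\kappa^{-2}\{1+\nu(\|t\|_1^2)\}\le C\rho^2,\qquad j\in S.
\]
By Lemma \ref{l:red}, every $\beta\in\Ca$ therefore satisfies
\begin{equation}\label{width}
|\beta_j-\beta_j^*|\le2(c_\alpha\Sigma_{jj})^{1/2}\le C\rho(c_\alpha/n)^{1/2}=o(b),\qquad j\in S .
\end{equation}
So every point of $\Ca$, including $\hat\beta$, has $|\beta_j|\ge b/2$ on $S$. Since $\beta^*\in\Ca$, every sparsest point has support $S$.

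For the convex problem, let $j\in N$. Lemma \ref{l:red} gives $n\hat\beta_j^2\le Cs_j$ and $(\Sigma^{-1})_{jj}\le2n\{1+(V^{-1})_{jj}\}$. By Lemma \ref{l:null}(a),
\[
\hat\beta_j^{-2}\ge\frac{\sqrt n}{C\rho^2}\,(\Sigma^{-1})_{jj}^{1/2}.
\]
Suppose that $\beta\in\Ca$ has $h=\sum_{j\in N}|\beta_j|(\Sigma^{-1})_{jj}^{1/2}>0$. Setting $\beta_N$ to zero lowers the objective by at least $h\sqrt n/(C\rho^2)$, and raises $Q^{1/2}$ by at most $h$. Now move a fraction $\min(1,2h/\sqrt{c_\alpha})$ of the way toward $\beta^*$. Since $Q^{1/2}$ is convex and $Q(\beta^*)^{1/2}\le\sqrt{c_\alpha}/2$, the resulting point is in $\Ca$. By (\ref{width}), this move raises the objective by at most $Chq\rho/(b^2\sqrt n)$. As $q\rho^3=o(nb^2)$, the net change is negative. So every minimizer vanishes on $N$.

In Corollary \ref{c:crit}, $\|X\beta^0\|^2\asymp nb^2\asymp n\le p^{1/(1+\epsilon)}$. If $\lambda>0$, then $\theta\to0$, so constant factors do not affect the two limits in the theorem. If $\lambda=0$, both limits are zero because $\theta$ is bounded. The last assertion follows from $\log(p/n)\asymp\log p$.
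\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:cov}}
\begin{proof}
If $\theta\log p\to\infty$, then $\lambda_0=0$. By Lemma \ref{l:null}(d) and (\ref{couple}), $c_\alpha\ge q+p^{2/3}$ w.h.p. By (\ref{zero}), $Q(\beta^0)=q+O_P(\sqrt q+\rho)$. So the coverage tends to one.

Now let $\theta\log\log p\to0$. The posterior has a positive density, so $\beta^0\in\Ca$ if and only if $\Pi\{Q\le Q(\beta^0)\mid Y\}\le1-\alpha$. By Theorem \ref{t:small}, (\ref{zero}), (\ref{center}) and (\ref{anti}), this posterior probability equals
\[
E\Big[\min\big\{1,(\|\zeta\|^2-\chi^2_q)_+/p\big\}^{\theta/2}\,\Big|\,\zeta\Big]+o_P(1),
\]
where $\chi_q^2$ is independent of $\zeta$. The ratio $|\|\zeta\|^2-\chi_q^2|/\sqrt q$ is bounded away from zero and infinity in probability, and $\theta\to0$. So the display is $\lambda_0F_q(\|\zeta\|^2)+o_P(1)$, where $F_q$ is the $\chi^2_q$ distribution function. The variable $F_q(\|\zeta\|^2)$ is uniform, which gives the limit. Finally, $\lambda_0=1$ if and only if $\theta\log p\to0$, because $q\le p$.
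\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:tune} and Corollary \ref{c:tune}}
\begin{proof}
We have $R^2/(1-R^2)=\|A\eta\|^2$, with prior mean $8\theta(1+a)$. So $R^2\to0$ in probability if $\theta\to0$.

Write $\eta_j\mid\tilde D_j\sim N(0,\tilde D_j)$, where $\tilde D_j$ is $\xi_j^2$ times an independent exponential variable with mean $2$. Then $P(\tilde D_j\ge1)\ge a/C$ for all $a\le1/2$. Given these variances, $A\eta$ is a centered Gaussian vector whose covariance has trace $\mathcal D=\sum_j\tilde D_j$. If its eigenvalues are $l_i$, then
\[
P(\|A\eta\|^2\le\epsilon\mathcal D\mid\tilde D)\le e^{1/2}\prod_i\{1+l_i/(\epsilon\mathcal D)\}^{-1/2}\le(e\epsilon)^{1/2}.
\]
If $\theta\to\infty$, then $\mathcal D\to\infty$ in probability, and so $R^2\to1$. Thus the Kolmogorov-Smirnov distance tends to one along any subsequence on which $\theta\to0$ or $\theta\to\infty$.

At $a=1/p$, we have $P(\mathcal D\ge1)\ge1/C$. The last display and Markov's inequality then give a fixed interval $[x_0,x_1]\subset(0,1)$ that contains $R^2$ with probability at least some fixed $c_1>0$. Let $F$ be the target distribution function. Considering arguments below, inside and above this interval shows that the distance at $a=1/p$ is at most
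\[
1-\min\{c_1,F(x_0),1-F(x_1)\}<1.
\]
This proves the theorem.

For the corollary, pass to a subsequence on which $\theta\to\theta_0\in(0,\infty)$. Theorem \ref{t:fixed} gives $c_\alpha/p\to w_\alpha>0$, while $Q(0)=o_P(p)$ by (\ref{zero}). So $0\in\Ca$ w.h.p.
\end{proof}

\end{document}
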